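# Technical Report: Tight Limits of Convex Regularization for Graph-Structured Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-structured sparsity requires the support of a vector to have at most $k$ nodes and $g$ connected components. The Graph-Mp algorithm of Chen and Zhou estimates such a vector to within a constant multiple of the restricted gradient, provided that the cost function has weak restricted strong convexity (WRSC) with a small absolute constant $\delta$. Its authors remark that no sparsity-inducing norm is known for this model. We prove that **no convex regularizer has this guarantee**, and we determine, up to constants, how close one can come. Let $W=\sqrt{\log(2k/g)}$. On certain planar graphs of maximum degree three, every convex regularizer loses a factor of order $W$ in accuracy, even with oracle tuning. It has no guarantee at all once $\delta$ exceeds a constant times $1/W$. On every graph, a norm computable by second-order cone programming matches both bounds for general convex cost functions. On two-dimensional grids the answer is different: both tight bounds hold with $W=\sqrt{\log(k/g)/\log\log(k/g)}$.

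## 1 Introduction

In imaging, epidemiology and network monitoring, the nonzero entries of an unknown vector often form a few connected regions of a graph. The graph-structured sparsity model $\mathbb M$ of [Hegde et al., 2015] describes such supports. Given a cost function $f$, **model-projection methods** impose the constraint $\mathrm{supp}(u)\in\mathbb M$ directly, whereas **regularization methods** solve
$$\min_{u\in\mathbb R^n} f(u)+\lambda R(u) \tag{1}$$
for a convex function $R$. Graph-Mp [Chen and Zhou, 2016] belongs to the first category, and it is motivated by the lack of a suitable $R$. This paper asks how far its guarantee can be extended to the second category.

The earlier work falls into three groups.

1) **Particular relaxations.** The homogeneous convex relaxation of an interval penalty collapses to the $\ell_1$ norm [Obozinski and Bach, 2012]. The same happens for the graph model, although its non-homogeneous relaxation is tight on binary vectors [El Halabi et al., 2018]. These results do not exclude other regularizers.

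2) **Optimal regularizers.** The closest work measures a regularizer by the restricted isometry constant that it tolerates [Traonmilin and Gribonval, 2015; Traonmilin et al., 2021]. For sparse vectors and low-rank matrices, the standard norms tolerate every constant below $1/\sqrt2$ [Cai and Zhang, 2014]. To our knowledge, it was not known whether an absolute constant is possible for the graph model.

3) **Barriers under Gaussian designs.** There are lower bounds for combinations of given norms [Kliesch et al., 2019] and for convex penalties in proportional asymptotics [Celentano and Montanari, 2019]. They do not address connectivity or deterministic conditions such as WRSC.

Our contributions are as follows.

- **A lower bound for all convex regularizers.** We construct at most $k/g$ least-squares instances such that every regularizer loses a factor of order $\sqrt{\log(2k/g)}$ on one of them. A variant makes the loss unbounded while the WRSC constant tends to zero as $k/g$ grows.
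- **An optimal norm of polynomial size.** We define a norm on every graph that matches the lower bound for all differentiable convex cost functions. The usual $\ell_1$ theory would lose a power of $k/g$.
- **Tight bounds on grids.** We show that the best regularizer on a grid gains a factor of order $\sqrt{\log\log(k/g)}$, and no more.

Section 2 describes the model and Section 3 states the main theorem. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats grids, and Section 7 concludes.

## 2 Graph-Structured Sparsity Model

Let $\mathbb G=(\mathbb V,\mathbb E)$ be a graph with $n$ nodes and shortest-path distance $d$. Write $B(v,r)=\{u:d(u,v)<r\}$, and let $\gamma(S)$ be the number of components induced by $S$. The model is
$$\mathbb M(k,g)=\{S\subseteq\mathbb V: |S|\le k,\ \gamma(S)\le g\}.$$
We fix integers $1\le g\le k$ and put
$$\mathbb M=\mathbb M(k,g),\qquad \mathbb M_a=\mathbb M(ak,ag),\qquad L=1+\lceil\log_2(k/g)\rceil .$$
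A union of $a$ sets of $\mathbb M$ belongs to $\mathbb M_a$.

The vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere, and $z(S)=\sum_{v\in S}z_v$. Let $\|z\|_{\mathbb M_a}=\max_{S\in\mathbb M_a}\|z_S\|_2$, and let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_{\mathbb M}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Lemma 2.1 (Packing).** *Let the nodes $u\in U$ have weights $0<r_u\le\rho$, with $d(u,v)\ge\max(r_u,r_v)$ for distinct $u,v\in U$. Then every $T\in\mathbb M_a$ satisfies $\sum_{u\in U\cap T}r_u\le 2ak+ag\rho$.*

*Proof.* The balls $B(u,r_u/2)$ are disjoint. Suppose that a component of $T$ contains two or more nodes of $U$. For each such node $u$, the component contains a path from $u$ that leaves its ball, and hence at least $r_u/2$ nodes of that ball. These components contribute at most $2|T|$ in total. Every other component contributes at most $\rho$. ∎

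Call $q\in\mathbb R^n_+$ *admissible* if $q(S)\le1$ for all $S\in\mathbb M$. Define the connection cost
$$\tau(U)=\min_{T\supseteq U}\big(|T|/k+\gamma(T)/g\big).$$

**Lemma 2.2 (Covering).** *If $q$ is admissible, then $q(U)\le 1+2\tau(U)$ for every $U$.*

*Proof.* Let $T$ attain $\tau(U)$. Walk around a spanning tree of each component, and concatenate the walks into a list with at most $2|T|$ entries. Cut the list after every $k$-th entry and after every $g$-th walk. There are at most $1+2|T|/k+\gamma(T)/g$ pieces, and the nodes of each piece form a set of $\mathbb M$. ∎

## 3 Problem Statement and Main Result

**Definition 1 (WRSC [Chen and Zhou, 2016]).** Let $\xi>0$ and $0\le\delta<1$. A differentiable $f$ satisfies $(\xi,\delta,\mathbb M_a)$-WRSC if, for all $T\in\mathbb M_a$ and all $u,v$ supported in $T$,
$$\|u-v-\xi\nabla_Tf(u)+\xi\nabla_Tf(v)\|_2\le\delta\|u-v\|_2 .$$

For a true vector $x$ with $\mathrm{supp}(x)\in\mathbb M$, we study guarantees of the form
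$$\|\hat x-x\|_2\le K\,\xi\,\|\nabla f(x)\|_{\mathbb M_a}. \tag{2}$$
With a boosted head approximation, Graph-Mp has this guarantee with $K$, $\delta$ and $a$ all absolute constants. Chen and Zhou state their theorem on $\mathbb M(8k,g)$, but its proof applies WRSC to unions of model sets, which may have more than $g$ components. We therefore allow any fixed integer $a\ge3$, so that our lower bound covers either reading.

The nonconvex benchmark can also be checked directly. If $\mathrm{supp}(\hat x)\in\mathbb M$ and $f(\hat x)\le f(x)$, then integrating WRSC along $h=\hat x-x$ gives $0\ge\langle\nabla f(x),h\rangle+\frac{1-\delta}{2\xi}\|h\|_2^2$. Hence (2) holds with $K=2/(1-\delta)$.

**Definition 2 (Regularizer and estimate).** A *regularizer* is a function $R:\mathbb R^n\to(-\infty,\infty]$, not identically infinite, whose sublevel sets are convex. A point $\hat x$ is an *$R$-estimate* for $f$ if $f(\hat x)\le f(u)$ whenever $R(u)\le R(\hat x)$.

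Every solution of (1), for any $\lambda\ge0$, is an $R$-estimate. So is every minimizer of $f$ subject to $R\le t$. The regularizer may depend on $\mathbb G$, $k$ and $g$, and it need not be efficiently computable.

**Definition 3 (Error factor).** A regularizer $R$ has *error factor $K$ at level $\delta$* if the following holds. For every $x$ with $\mathrm{supp}(x)\in\mathbb M$, and every convex $f$ with $(\xi,\delta,\mathbb M_a)$-WRSC and $\nabla f(x)\neq0$, some $R$-estimate satisfies (2).

The word "some" allows $\lambda$ to be chosen with knowledge of $x$.

**Theorem 3.1.** *Let $W=\sqrt L$ for the class of all graphs, and let $W=\sqrt{L/\log_2(2L)}$ for the class of rectangular two-dimensional grids.*

1. *Every graph in the class has a norm with error factor $CW$ at level $c/W$.*
2. *If $k\ge8g$, the class contains a graph with two properties. No regularizer has error factor below $cW/\sqrt a$ at any level. No regularizer has a finite error factor at any level $\delta\ge C\sqrt a/W$.*

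*In part 2, the graph in the first class is planar, with maximum degree three and at most $k^2$ nodes. In the second class, any grid with both sides at least $k$ will do.*

## 4 Theoretical Analysis of Arbitrary Regularizers under WRSC

We build a connected support through a sequence of binary choices. The accepted nodes fit in one small connected set, while the rejected nodes are expensive to connect. At the outcome that the regularizer penalizes most, convexity lets us move toward all the rejected sets at once without increasing the penalty.

**Definition 4 (Fork system).** A *fork system of depth $\ell$* consists of an integer $N\ge k/12$, positive integers $r_1,\dots,r_\ell\le N/g$, and a set of $N/r_j$ nodes for each binary string of length $j\in\{1,\dots,\ell\}$. Given $\omega\in\{0,1\}^\ell$, let $P_j$ be the set of the string $\omega_1\cdots\omega_j$, and let $P'_j$ be the set of that string with its last bit flipped. For every $\omega$ we require:

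- (F1) The $2\ell$ sets $P_j,P_j'$ are pairwise disjoint.
- (F2) Some $S_\omega\in\mathbb M(k,1)$ contains $P_1\cup\dots\cup P_\ell$.
- (F3) Distinct nodes $u\in P_i'$ and $v\in P_j'$ satisfy $d(u,v)\ge\max(r_i,r_j)$.

The next construction is a bounded-degree version of the diamond graphs used for online Steiner trees by [Imase and Waxman, 1991].

**Lemma 4.1.** *If $k\ge 8g$, some planar graph with maximum degree three and at most $k^2$ nodes has a fork system of depth $\ell=\lfloor\log_2(k/(3g))\rfloor$.*

*Proof.* Let $D_0$ be one node, serving as both source and sink. The graph $D_i$ has a new source, a new sink, and two branches between them, labelled 0 and 1. Each branch consists of two copies of $D_{i-1}$ in series, attached by three new edges. The *mark* of a branch is the sink of its first copy.

By induction, $D_i$ has $(5\cdot4^i-2)/3$ nodes, and every source–sink path has $3\cdot2^i-2\ge 2^i$ nodes. Join $g$ copies of $D_\ell$ in series by edges. The resulting graph is series-parallel and has the stated degree and size.

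At step $j$, accept branch $\omega_j$ in every copy of $D_{\ell-j+1}$ that is not inside a rejected branch, and reject the other branch. Let $P_j$ and $P_j'$ be the marks of the accepted and rejected branches. Each set has $g2^{j-1}$ nodes, so we take $r_j=2^{\ell-j}$ and $N=g2^{\ell-1}>k/12$.

Different branches have different marks, which gives (F1). The choices determine a path with $g(3\cdot2^\ell-2)\le k$ nodes through all accepted marks, which gives (F2). The rejected branches are pairwise disjoint. A path from a node of $P_j'$ that leaves its branch must cross a whole copy of $D_{\ell-j}$, so it has length at least $r_j$. This gives (F3). ∎

**Theorem 4.2.** *Let $\mathbb G$ have a fork system of depth $\ell$. Let $\mu\in[0,1]$, and assume that $\delta=23(1-\mu)\sqrt{a/\ell}<1$. For $\omega\in\{0,1\}^\ell$, there are vectors $x_\omega$ with $\mathrm{supp}(x_\omega)\in\mathbb M(k,1)$ and costs $f_\omega(u)=\frac12\|y_\omega-A_\omega u\|_2^2$ such that:*

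1. *Each $f_\omega$ satisfies $(1,\delta,\mathbb M_a)$-WRSC and $\|\nabla f_\omega(x_\omega)\|_{\mathbb M_a}\le5\mu\sqrt a$. This gradient is nonzero if $\mu>0$.*
2. *If $\mu>0$, then for every regularizer $R$ there is an $\omega$ such that every $R$-estimate $\hat x$ for $f_\omega$ has $\|\hat x-x_\omega\|_2>\sqrt\ell/4$.*
3. *If $\mu=0$, then for every regularizer $R$ there are $\omega$ and $x'\ne x_\omega$ with $A_\omega x'=A_\omega x_\omega$ and $R(x')\le R(x_\omega)$.*

*Proof.* Let $M=180\ell^2/\mu$ if $\mu>0$, and let $M=180\ell^2$ otherwise. Given $\omega$, let $p_j$, $p'_j$ and $p_{\ell+1}$ be the indicator vectors of $P_j$, $P'_j$ and $S_\omega$, scaled to unit Euclidean norm. Let $\omega^j$ be $\omega$ with bit $j$ flipped, and put $\alpha_j=M^{j-\ell-1}$. Define
$$x_\omega=\sum_{j=1}^{\ell+1}M^{\ell+1-j}p_j,\qquad e=\sum_{j=1}^\ell p_j',$$
$$h=\sum_{j=1}^\ell\alpha_j(x_{\omega^j}-x_\omega),\qquad h^0=\sum_{j=1}^\ell(p'_j-p_j).$$
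We omit the subscript $\omega$ when it is clear.

By (F1), $\|e\|_2^2=\langle e,h^0\rangle=\ell$ and $\|h^0\|_2^2=2\ell$. Since $\frac{29}{30}\ge\frac23(\sqrt2+\frac1{30})$,
$$\|v-h^0\|_2\le\tfrac1{30}\quad\Longrightarrow\quad\langle e,v\rangle\ge\tfrac23\sqrt\ell\,\|v\|_2>0. \tag{3}$$
In $\alpha_j(x_{\omega^j}-x_\omega)$, the terms before step $j$ cancel, step $j$ gives $p_j'-p_j$, and the later terms have total norm at most $4/M$. Thus $\|h-h^0\|_2\le4\ell/M$, and (3) applies to $h$. Set
$$A=I-(1-\mu)\frac{he^{\mathsf T}}{\langle e,h\rangle},\qquad y=Ax_\omega+e .$$
Then $Ah=\mu h$ and $A^{\mathsf T}e=\mu e$, and $A$ has operator norm at most $5/2$.

*Part 1.* We have $e_u^2=r_j/N$ for $u\in P'_j$. By (F3) and Lemma 2.1,
$$\|e\|_{\mathbb M_a}^2\le(2ak+aN)/N\le25a .$$
The claims about the gradient follow from $\nabla f_\omega(x_\omega)=-\mu e$.

If $v$ is supported in $T\in\mathbb M_a$, then $\|Av-v\|_2\le\kappa\|v\|_2$, where $\kappa=7.5(1-\mu)\sqrt{a/\ell}<1$. Therefore the $T\times T$ block of the symmetric matrix $I-A^{\mathsf T}A$ has norm at most $2\kappa+\kappa^2\le\delta$. This is WRSC with $\xi=1$.

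*Part 2.* Suppose that every $f_\omega$ has an $R$-estimate $\hat x_\omega$ within $\sqrt\ell/4$ of $x_\omega$. Choose $\omega$ to maximize $R(\hat x_\omega)$. Then $\hat x_\omega$ minimizes $f_\omega$ over a convex set that contains every $\hat x_{\omega^j}$. Put $\hat h=\sum_j\alpha_j(\hat x_{\omega^j}-\hat x_\omega)$. First-order optimality gives
$$\langle A(\hat x_\omega-x_\omega)-e,\ A\hat h\rangle\ge0. \tag{4}$$
Since $\alpha_j\le1/M$, we have $\|\hat h-h\|_2\le\ell^{3/2}/(2M)$. Hence $v=A\hat h/\mu=h+A(\hat h-h)/\mu$ satisfies
$$\|v-h^0\|_2\le\frac{4\ell}{M}+\frac{5\ell^{3/2}}{4\mu M}\le\frac1{30}.$$
By (3) and (4), $\|A(\hat x_\omega-x_\omega)\|_2\ge\frac23\sqrt\ell$. It follows that $\|\hat x_\omega-x_\omega\|_2\ge\frac4{15}\sqrt\ell$, a contradiction.

*Part 3.* Choose $\omega$ to maximize $R(x_\omega)$. The point $x'=x_\omega+h/\sum_j\alpha_j$ is a convex combination of the $x_{\omega^j}$, so $R(x')\le R(x_\omega)$. Also $h\ne0$ and $Ah=0$. ∎

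Lemma 4.1 has $\ell\ge cL$. Taking $\mu=1$, and separately letting $\mu\to0$, proves part 2 of Theorem 3.1 for general graphs.

**Remark 1.** For $\mu=1$ the design is the identity, so the loss of accuracy also applies to regularizers that know the design. Part 3 is noiseless, so it cannot be avoided by changing the data-fitting term.

**Remark 2.** The loss of accuracy extends to every 1-Lipschitz denoiser $\mathcal D:\mathbb R^n\to\mathbb R^n$. Take $\mu=1$ and $z_\omega=y_\omega-\mathcal D(y_\omega)$. Then $\langle z_\omega-z_{\omega^j},y_\omega-y_{\omega^j}\rangle\ge0$. Summing over $\omega$ and $j$ with weights $\alpha_j$ shows that some $\omega$ has $\langle z_\omega,v\rangle\le0$, where $v=\sum_j\alpha_j(y_{\omega^j}-y_\omega)$. Here $\|v-h^0\|_2\le6\ell^2/M$, so (3) gives $\|\mathcal D(y_\omega)-x_\omega\|_2\ge\frac23\sqrt\ell$.

## 5 Theoretical Analysis of a Matching Norm under WRSC

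For a compact set $\mathcal P\subset\mathbb R_+^n$ that contains a strictly positive vector, consider the norm
$$\Omega(u)=\max_{\pi\in\mathcal P}\sum_v\sqrt{\pi_v}\,|u_v| .$$
The $\ell_2$ relaxations of [Obozinski and Bach, 2012] have this form. The following property of $\mathcal P$ yields a version of the weak decomposability of [van de Geer, 2012].

**Definition 5 (Quality).** The set $\mathcal P$ has *quality* $W\ge1$ if, for every $S\in\mathbb M$:

- (P1) $\pi(S)\le W^2$ for all $\pi\in\mathcal P$.
- (P2) For every admissible $q$ there is a $\pi'\ge0$, vanishing on $S$, such that $\sum_{v\notin S}(q_v-\pi'_v)_+\le W^{2/3}$ and $\pi_S+\pi'\in\mathcal P$ for all $\pi\in\mathcal P$.

**Lemma 5.1.** *Let $\mathcal P$ have quality $W$, and put $E=W^{1/3}$. If $u$ is supported in $S\in\mathbb M$, then $\Omega(u)\le W\|u\|_2$, and every $h$ satisfies*
$$\Omega(u+h)-\Omega(u+h_S)\ge\tfrac34\|h\|_*-2E^2\|h\|_{\mathbb M}. \tag{5}$$

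*Proof.* The first claim follows from (P1) and Cauchy–Schwarz.

Choose $w$ with $\|w\|_{\mathbb M}\le1$ and $\langle w,h_{S^c}\rangle=\|h_{S^c}\|_*$. Apply (P2) to $q_v=w_v^2$, and let $\pi$ attain $\Omega(u+h_S)$. We have $\pi_S+\pi'\in\mathcal P$ and $\sqrt{\pi'_v}\ge|w_v|-\sqrt{(q_v-\pi'_v)_+}$. Hence the left side of (5) is at least $\|h_{S^c}\|_*-E\|h\|_2$.

Now $\|h_{S^c}\|_*\ge\|h\|_*-\|h\|_{\mathbb M}$, because $\|h_S\|_*\le\|h_S\|_2$. Moreover,
$$E\|h\|_2\le E\sqrt{\|h\|_*\|h\|_{\mathbb M}}\le\tfrac14\|h\|_*+E^2\|h\|_{\mathbb M}.$$
Since $E\ge1$, these inequalities give (5). ∎

**Theorem 5.2.** *Let $\mathcal P$ have quality $W$, and let $\mathrm{supp}(x)\in\mathbb M$. Let $f$ be convex and satisfy $(\xi,\delta,\mathbb M_3)$-WRSC with $\delta\le1/(40W)$. If $\lambda>0$ and $\lambda\ge4\|\nabla f(x)\|_{\mathbb M}$, then $f+\lambda\Omega$ has a minimizer, and every minimizer satisfies*
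$$\|\hat x-x\|_2\le25\,W\xi\lambda .$$
*If $\nabla f(x)=0$, then $x$ is the unique minimizer of $\Omega$ among the minimizers of $f$.*

*Proof.* Multiplying $f$ and $\lambda$ by $\xi$, we may assume that $\xi=1$. Put $S=\mathrm{supp}(x)$, $E=W^{1/3}$ and $F=f+\lambda\Omega$. For $u,v$ supported in a common set of $\mathbb M_2$, WRSC gives
$$\|\nabla f(u)-\nabla f(v)-(u-v)\|_{\mathbb M}\le\delta\|u-v\|_2, \tag{6}$$
$$\langle\nabla f(u)-\nabla f(v),u-v\rangle\ge(1-\delta)\|u-v\|_2^2. \tag{7}$$

*Curvature in dense directions.* Let $u$ be supported in $S$, let $h$ be arbitrary, and put $m=\|h\|_{\mathbb M}$. We claim that
$$\Delta_u(h):=f(u+h)-f(u)-\langle\nabla f(u),h\rangle\ge\tfrac{1-\delta}2m^2-\delta m\|h\|_*. \tag{8}$$
Choose $T\in\mathbb M$ with $\|h_T\|_2=m$. Convexity at $u+h_T$ gives
$$\Delta_u(h)\ge\Delta_u(h_T)+\langle\nabla f(u+h_T)-\nabla f(u),h_{T^c}\rangle .$$
Integrating (7) bounds the first term, and (6) bounds the second. This proves (8).

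*The restricted minimizer.* As in the witness method of [Wainwright, 2009], let $\bar x$ minimize $F$ over the vectors supported in $S$. It exists by (7). For every $v$ supported in $S$,
$$\langle\nabla f(\bar x),v\rangle+\lambda\Omega(\bar x+v)-\lambda\Omega(\bar x)\ge0. \tag{9}$$
Take $v=x-\bar x$. By (7) and Lemma 5.1, $(1-\delta)\|v\|_2^2\le(\lambda/4+\lambda W)\|v\|_2$. Thus $\|\bar x-x\|_2\le2\lambda W$, and (6) gives
$$\|\nabla_{S^c}f(\bar x)\|_{\mathbb M}\le\lambda/4+2\delta\lambda W\le\lambda/2. \tag{10}$$

*The unrestricted minimizer.* Suppose that $F(\bar x+h)\le F(\bar x)$. Combining (5), (10) and (9) with $v=h_S$, we obtain
$$\Delta_{\bar x}(h)+\tfrac\lambda4\|h\|_*\le2\lambda E^2m .$$
Since $\Delta_{\bar x}(h)\ge0$, we have $\|h\|_*\le8E^2m$. Then (8) gives $\Delta_{\bar x}(h)\ge m^2/4$, so $m\le8\lambda E^2$. Therefore
$$\|h\|_2\le\sqrt{m\|h\|_*}\le8\sqrt8\,\lambda E^3\le23\lambda W .$$
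This sublevel set of $F$ is bounded, so a minimizer exists. Every minimizer is within $25\lambda W$ of $x$.

*The noiseless case.* Let $\nabla f(x)=0$, $f(x+h)=f(x)$ and $\Omega(x+h)\le\Omega(x)$. Lemma 5.1 gives $\frac34\|h\|_*\le(W+2E^2)m$, so $\|h\|_*\le4Wm$. By (8), $0=\Delta_x(h)\ge m^2/4$, and hence $h=0$. ∎

We now construct the set $\mathcal P$. For each of the $L$ scales $r\in\{1,2,4,\dots,2^{L-1}\}$, let
$$\mathcal P_r=\{\pi\ge0:\ \pi(B(v,r))\le r\ \text{ for all }v\in\mathbb V\},\qquad \mathcal P=\frac4k\sum_r\mathcal P_r .$$
The resulting norm is a second-order cone program with $O(nL)$ variables and constraints:
$$\Omega(u)=\max\Big\{\langle z,u\rangle:\ z_v^2\le\frac4k\sum_r\pi^r_v,\ \ \pi^r\in\mathcal P_r\Big\}.$$
The proof of (P2) below borrows the scale-by-scale packing argument from the analysis of greedy online Steiner trees [Imase and Waxman, 1991; Alon and Azar, 1993].

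**Theorem 5.3.** *On every graph, this set $\mathcal P$ has quality $12\sqrt L$.*

*Proof.* Fix $S\in\mathbb M$. A maximal subset of $S$ with pairwise distances at least $r$ gives a cover of $S$ by balls of radius $r$. By Lemma 2.1, every $\pi\in\mathcal P_r$ therefore has $\pi(S)\le2k+gr\le4k$. So $\pi(S)\le16L$ on $\mathcal P$, which proves (P1).

Let $\mathcal P^S_r$ consist of the vectors in $\mathcal P_r$ that vanish within distance $2r-2$ of $S$, and put $\mathcal P^S=\frac4k\sum_r\mathcal P_r^S$. No ball $B(v,r)$ meets both $S$ and the support of a vector in $\mathcal P_r^S$. Hence $\pi_S+\pi'\in\mathcal P$ for all $\pi\in\mathcal P$ and $\pi'\in\mathcal P^S$.

Let $q$ be admissible. The minimax theorem gives
$$\min_{\pi'\in\mathcal P^S}\sum_{v\notin S}(q_v-\pi_v')_+=\max_{\theta\in[0,1]^{S^c}}\ \min_{\pi'\in\mathcal P^S}\ \sum_{v\notin S}\theta_v(q_v-\pi'_v). \tag{11}$$
Since $5\le12^{2/3}$, it suffices to bound the right side by 5.

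Fix $\theta$, and order $S^c$ by decreasing $\theta_v$. Let $d_v\in[1,\infty]$ be the distance from $v$ to the union of $S$ and the earlier nodes. Put $\pi^r_v=r$ if $v\notin S$ and $d_v\ge2r-1$, and put $\pi_v^r=0$ otherwise. A ball of radius $r$ contains at most one node with $\pi_v^r>0$, so $\pi^r\in\mathcal P^S_r$. Let $\pi'=\frac4k\sum_r\pi^r$.

If $\rho$ is the largest scale with $d_v\ge2\rho-1$, then $\sum_r\pi_v^r=2\rho-1$. Either $d_v\le4\rho-2$, or $\rho=2^{L-1}\ge k/g$. In both cases,
$$\min(d_v/k,\ 2/g)\le\pi'_v/2 .$$
Start from $S$ and add the nodes in order, each either through a shortest path or as a new component. This shows that every prefix $U$ of the order has $\tau(S\cup U)\le2+\pi'(U)/2$. Lemma 2.2 then gives $q(U)-\pi'(U)\le5$. Each set $\{v:\theta_v>t\}$ is a prefix, so integrating over $t\in[0,1]$ bounds (11) by 5. ∎

Theorems 5.2 and 5.3, with $\lambda=4\|\nabla f(x)\|_{\mathbb M}$, prove part 1 of Theorem 3.1 for general graphs.

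## 6 Application in Grid Graphs

In this section $\mathbb G$ is a rectangle in $\mathbb Z^2$ with nearest-neighbor edges.

### 6.1 Lower Bound

We use rows of increasing density, an idea from the planar lower bound of [Alon and Azar, 1993].

**Lemma 6.1.** *Let $k\ge8g$, and let $\ell\ge2$ be the largest integer with $\ell^\ell\le k/(2g)$. A grid with both sides at least $k$ has a fork system of depth $\ell$.*

*Proof.* Put $r_j=\ell^{\ell-j}$, so that $r_1\le k/(4g)$. Let $N$ be the largest multiple of $r_1$ not exceeding $k/2$. Then $N\ge k/4\ge gr_1$. Define
$$z_j=\sum_{i\le j}(-1)^{\omega_i}r_i,\qquad P_j=\{(tr_j,z_j):0\le t<N/r_j\}.$$
All heights lie in $(-2r_1,2r_1)$, so a translate of the construction fits in the grid.

We have $\sum_{i>j}r_i<r_j/(\ell-1)\le r_j$ for every $j$. Thus each accepted or rejected row after step $j$ has a height different from $z_j$ and within $r_j$ of it. The height of $P_j'$ differs from $z_j$ by $2r_j$. This proves (F1) and (F3).

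The row $P_\ell$ is a path with $N$ nodes. Joining the nodes of $P_j$ to it vertically adds at most $N/(\ell-1)$ nodes for each $j<\ell$. The total is at most $2N\le k$, which proves (F2). ∎

Here $\ell\ge cL/\log_2(2L)$, so Theorem 4.2 gives part 2 of Theorem 3.1 for grids.

### 6.2 Upper Bound

A connected planar set is nearly straight at most locations and scales. This lets us replace the scale ratio 2 of Section 5 by a growing ratio $b$. For a square $Q$, let $s(Q)$ be its side, and let $3Q$ be the concentric closed square of side $3s(Q)$. We use the following published result.

**Theorem 6.2 [Jones, 1990].** *Let $\Gamma\subset\mathbb R^2$ be compact and connected. Let $w(Q)$ be the least width of a strip containing $\Gamma\cap3Q$. Then $\sum_Qw(Q)^2/s(Q)\le C\cdot\mathrm{length}(\Gamma)$, where the sum is over all dyadic squares.*

Let $b\ge8$ be a power of two, and let $J\ge1$ be minimal with $b^J\ge k/g$. Then $gb^J\le bk$. From now on, a *square* of level $j\in\{0,\dots,J\}$ is a translate of $[0,b^j)^2$ by a vector in $b^j\mathbb Z^2$. Its *corner* is its lower left point. A square of positive level has $b^2$ children, each of side $r(Q)=s(Q)/b$.

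Let $\mathcal C_Q(T)$ be the set of children of $Q$ that meet the convex hull of $T\cap Q$. At level 0 this set is empty. Define
$$\Phi(T)=\sum_{Q:\,Q\cap T\ne\emptyset}\big(s(Q)+r(Q)\,|\mathcal C_Q(T)|\big).$$
The contribution of each square is nondecreasing in $T$.

**Lemma 6.3.** *Every $S\in\mathbb M$ has $\Phi(S)\le C(J+b^4)k$. Moreover, there is a set $H\subset\mathbb Z^2$ containing $S$, with at most $Cb^4k$ nodes and at most $g$ components, such that for every $Q$ the corner of each member of $\mathcal C_Q(S)$ is within $Cr(Q)$ of $H$.*

*Proof.* Starting from $S$, join two components by a shortest path as long as some two are within distance $6b^J$. The resulting set $S^+$ has at most $7bk$ nodes, and each $3Q$ meets at most one of its components.

Let $Q$ be a square of positive level that meets $S$, and write $s=s(Q)$ and $r=r(Q)$. Call $Q$ *bad* in either of the following cases.

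**Case 1: no strip of width $r$ contains $S^+\cap3Q$.** Apply Theorem 6.2 to each component of $S^+$, drawn with its edges. The sides of these squares sum to at most $Cb^2|S^+|\le Cb^3k$.

**Case 2: there is such a strip, but $S^+$ has a gap in it.** Fix one strip for $Q$. We treat slopes in $[-1,1]$, since the other slopes are handled by exchanging the coordinates. Let $u$ and $v$ be leftmost and rightmost nodes of $S\cap Q$. A *gap* is a column $t$ with $u_1<t<v_1$ that contains no node of $S^+\cap3Q$.

Suppose that $t$ is a gap. For each of the $r$ integers $i\in(u_1-2r,u_1-r]$, let $Z$ be the component of $u$ in $\{z\in S^+:z_1\ge i\}$. The part of the strip between columns $u_1-2r$ and $v_1$ is within $\ell_\infty$ distance $4r$ of $Q$, and $4r+1<s$. By induction along paths from $u$, the set $Z$ therefore stays in $3Q$, in the strip, and to the left of column $t$. In particular,
$$Z\subset3Q,\qquad s/b\le\max_{z\in Z}z_1-i\le2s .$$
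Charge $Q$ to these $r$ pairs $(i,Z)$. By the two displayed conditions, each pair is charged by at most $C$ squares.

At most $|S^+|$ pairs have a node of $Z$ in column $i$, because that node determines the pair. In every other charged pair, $Z$ is a whole component of $S^+$, and there are at most $2gb^J$ such pairs. Hence the values $r(Q)$ in Case 2 sum to at most $Cbk$, and the sides sum to at most $Cb^2k$.

The two cases together give
$$\sum_{Q\text{ bad}}s(Q)\le Cb^3k. \tag{12}$$

If $Q$ is not bad, the convex hull of $S\cap Q$ lies in a strip of width $r$ with no gap. Thus $|\mathcal C_Q(S)|\le Cb$, and every point of the hull is within $Cr$ of $S^+$. For each bad $Q$, add to $S^+$ a connected set of at most $Cb\,s(Q)$ nodes that contains a node of $S$ and the corners of all children of $Q$. By (12), the resulting set $H$ has the stated properties.

Finally, Lemma 2.1, applied to a maximal $b^j$-separated subset of $S$, shows that $S$ meets at most $C(k/b^j+g)$ squares of level $j$. The sides of all squares meeting $S$ therefore sum to at most $C(J+b)k$. A bad square contributes at most $(1+b)s(Q)$ to $\Phi(S)$, and any other square contributes at most $Cs(Q)$. The bound on $\Phi(S)$ follows from (12). ∎

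**Lemma 6.4.** *Fix $S\in\mathbb M$, and put $\Psi(T)=\Phi(T)-\Phi(T\cap S)\ge 0$. There is an absolute constant $C_0$ such that all $T_1,\dots,T_m\subseteq\mathbb V$ satisfy*
$$\tau(T_1\cup\dots\cup T_m)\le C_0b^4+\frac{C_0}k\sum_i\Psi(T_i).$$

*Proof.* Take $H$ from Lemma 6.3. Consider one set $T$, and put $T_0=T\cap S$. Call a square *new* if it meets $T$ but not $T_0$. Then
$$\Psi(T)=\sum_{Q\text{ new}}s(Q)+\sum_Qr(Q)\,|\mathcal C_Q(T)\setminus\mathcal C_Q(T_0)|. \tag{13}$$

We enlarge $H$ so that it contains the corner of every new square. First add the corners of the new squares of level $J$. This creates at most $\Psi(T)/b^J\le g\Psi(T)/k$ components. Then process the squares $Q$ of positive level that meet $T$, from the top level down, without creating further components. The family $\mathcal C_Q(T)$ is connected under the relation of having intersecting closures, since its members cover a convex set and all meet it.

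- If $Q$ is new, connect the corners of $\mathcal C_Q(T)$ along a spanning tree of this relation, and join them to the corner of $Q$. This adds at most $C(s(Q)+r(Q)|\mathcal C_Q(T)|)$ nodes.
- Otherwise $\mathcal C_Q(T_0)$ is a nonempty subset of $\mathcal C_Q(S)$, so its corners are within $Cr(Q)$ of $H$. Order $\mathcal C_Q(T)\setminus\mathcal C_Q(T_0)$ so that each member touches an earlier member or a member of $\mathcal C_Q(T_0)$. Each of their corners can then be attached with $Cr(Q)$ nodes. Also attach the corner of each new child $Q'\in\mathcal C_Q(T_0)$ directly to $H$, with $Cs(Q')$ nodes.

By (13), at most $C\Psi(T)$ nodes are added. Every node of $T\setminus S$ is the corner of a new square of level 0, so the enlarged set contains $T$.

Carry this out for every $T_i$ and take the union. Projecting coordinatewise onto the rectangle fixes $\mathbb V$, and it increases neither the size nor the number of components. This proves the bound. ∎

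**Theorem 6.5.** *For a suitable $b$, the set*
$$\mathcal P=\{\pi\ge0:\ \pi(T)\le4C_0\Phi(T)/k\ \text{ for all }T\subseteq\mathbb V\}$$
*has quality $C\sqrt{L/\log_2(2L)}$.*

*Proof.* Fix $S\in\mathbb M$. Lemma 6.3 gives $\pi(S)\le C(J+b^4)$ on $\mathcal P$.

Let $q$ be admissible, and start with $U=\emptyset$. While some $T$ has $q(T\setminus(S\cup U))>4C_0\Psi(T)/k$, add $T\setminus S$ to $U$. Each step enlarges $U$, so the process stops. If it used $T_1,\dots,T_m$, then Lemmas 2.2 and 6.4 give
$$\frac{4C_0}k\sum_i\Psi(T_i)\le q(U)\le1+2C_0b^4+\frac{2C_0}k\sum_i\Psi(T_i).$$
Hence $q(U)\le Cb^4$.

Let $\pi'$ equal $q$ outside $S\cup U$ and zero elsewhere. Then $\sum_{v\notin S}(q_v-\pi'_v)_+=q(U)$. For every $\pi\in\mathcal P$ and every $T$, the stopping rule gives
$$(\pi_S+\pi')(T)\le\frac{4C_0}k\big(\Phi(T\cap S)+\Psi(T)\big)=\frac{4C_0}k\Phi(T).$$
Thus $\pi_S+\pi'\in\mathcal P$, and $\mathcal P$ has quality $C(\sqrt J+b^6)$.

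Let $b$ be the least power of two with $b\ge8L^{1/13}$. Then $J\le CL/\log_2(2L)$ and $b^6\le CL^{6/13}$, which proves the theorem. ∎

Together with Theorem 5.2, this completes the proof of Theorem 3.1.

## 7 Conclusion and Future Work

The WRSC guarantee of Graph-Mp cannot be reproduced by convex regularization. The unavoidable loss, in both accuracy and tolerable WRSC constant, has order $\sqrt{\log(k/g)}$ on worst-case graphs and $\sqrt{\log(k/g)/\log\log(k/g)}$ on grids.

These are worst-case, asymptotic statements. We have not optimized the constants, the hard signals have entries of widely different magnitudes, and we claim no separation for Gaussian designs with Gaussian noise. The grid norm is defined by exponentially many constraints, and we do not know whether a polynomial-time norm can match it. It also remains open to determine the optimal loss for each individual graph.
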